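# OPTIMAL MEASUREMENT TIMES FOR DIFFUSIONS OBSERVED WITH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian motion with unknown variance $\theta$ is measured $n$ times on $[0,1]$, with independent Gaussian errors of known variance $\rho_n$, and the statistician chooses the times. When $n\rho_n\to\infty$, the regular grid leads to the classical variance $8\theta^{3/2}\sqrt{\rho_n/n}$. We prove that the best constant over all choices of times is $3\sqrt6$. It is reached only when the measurements gather into equal groups on a coarse lattice with an explicit spacing. We extend the bound to Gaussian martingales and construct estimators which attain it. If each time may depend on the previous measurements, the constant in the inverse Fisher information drops again, to between $4$ and $7$.

**Mathematics Subject Classification.** 62K05, 62M05, 62F12.

## 1. INTRODUCTION AND RESULTS

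**1)** Gloter and Jacod [6, 7] studied the estimation of a diffusion coefficient from measurements taken at the times $i/n$, with Gaussian errors of variance $\rho_n$. For $X=\sqrt\theta\,W$ and $n\rho_n\to\infty$ they found the optimal variance $8\theta^{3/2}\sqrt{\rho_n/n}$. The constant 8 has been the benchmark since then. It reappears in the semiparametric bound of Reiß [13], and in [3] for times which are the quantiles of a smooth distribution.

Gloter and Jacod also computed the information when $n\rho_n$ has a finite limit. Now, averaging groups of $p$ simultaneous measurements turns $(n,\rho_n)$ into $(n/p,\rho_n/p)$, so a statistician who chooses the times can move from the first regime to the second. Formula (1.4) of [7] shows that this can increase the information. We are thus led to ask: *among all ways of placing $n$ measurements, which one is the most informative?*

We have not found this question in the literature. The closest works are on particle tracking, where Michalet and Berglund [12] and Vestergaard [15] compare the Cramér–Rao bounds of periodic schemes with different frame rates and exposures. In spatial statistics, close pairs of points are known to help covariance estimation [2, 16]. See also [1] for times chosen to minimize a filtering error, and [8] for a numerical approach to adaptive timing. Optimizing the period of a lattice is elementary. Our contribution is a sharp bound valid for all designs, with a description of those which reach it.

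**2)** We consider the Gaussian martingale and the observations
$$X_t=\int_0^t\sqrt{c(\theta,s)}\,dW_s,\qquad Y_i=X_{t_i}+\sqrt{\rho_n}\,U_i,\quad i=1,\dots,n. \tag{1.1}$$
The parameter lies in a compact interval $\Theta$, the $U_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $W$, and $\rho_n>0$ is known. The *Brownian case* is $c(\theta,s)=\theta$. A dot denotes differentiation in the parameter. The first hypothesis below is in force throughout, and the second one serves only to build a pilot estimator.

**Hypothesis (HR):** The functions $c$ and $\dot c$ are continuous on $\Theta\times[0,1]$, and $c>0$.

**Hypothesis (HP):** We have $\dot c(\theta,0)\neq0$ for all $\theta\in\Theta$.

A *design* is a choice of times $0<t_1\le\dots\le t_n\le1$. We distinguish three kinds.

- It is *fixed* if the times are deterministic.
- It is *sequential* if each $t_i$ is a measurable function of $Y_1,\dots,Y_{i-1}$.
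- A sequential design *has $q$ stages* if there are deterministic $0=\tau_0<\dots<\tau_q=1$ such that the number and times of the measurements in $(\tau_{r-1},\tau_r]$ are functions of the measurements made up to $\tau_{r-1}$.

We write $I_n(\theta)$ for the Fisher information of $(Y_1,\dots,Y_n)$. Our asymptotic results concern Case 3 of [7], which includes a constant noise level:
$$n\rho_n\to\infty,\qquad \sup_n\rho_n<\infty,\qquad u_n=(\rho_n/n)^{1/4}. \tag{1.2}$$
Set also
$$j(x)=\frac{2+x}{2(4+x)^{3/2}},\qquad \kappa=j(2)=\frac1{3\sqrt6},\qquad I^*(\theta)=\kappa\left(\int_0^1\frac{\dot c(\theta,s)^4}{c(\theta,s)^3}\,ds\right)^{1/2}. \tag{1.3}$$
The function $j$ increases from $1/8$ to $\kappa$ on $[0,2]$, and then decreases. In the Brownian case we put $L_n=\sqrt{\theta n/\rho_n}$.

**3)** The first result holds for every $n$ and every $\rho_n$.

**Theorem 1.1.** *Consider the Brownian case.*

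*a) Every fixed design with at most $N$ distinct times satisfies*
$$\theta^2I_n(\theta)\le L_n\,j\!\left(2\vee\frac{L_n^2}{N^2}\right)+1\le\frac{L_n}{3\sqrt6}+1. \tag{1.4}$$

*b) If $N$ divides $n$ and each of the times $1/N,2/N,\dots,1$ is used $n/N$ times, then $\theta^2I_n(\theta)\ge L_n\,j(L_n^2/N^2)-1/2$.*

**Theorem 1.2.** *Assume (1.2).*

*a) For any sequence of designs with $o(u_n^{-2})$ stages, we have $u_n^2I_n(\theta)\le I^*(\theta)+o(1)$ uniformly on $\Theta$. If $\theta_0$ is an interior point with $I^*(\theta_0)>0$, any estimators $T_n$ based on these designs satisfy*
$$\lim_{\varepsilon\downarrow0}\ \liminf_n\ \sup_{|\theta-\theta_0|\le\varepsilon}u_n^{-2}E_\theta\big((T_n-\theta)^2\big)\ge1/I^*(\theta_0).$$

*b) For each $\theta$ there are fixed designs such that $u_n^2I_n(\theta)\to I^*(\theta)$.*

*c) Under (HP) there are two-stage designs and estimators $\hat\theta_n$ such that, for every interior point $\theta$, the sequence $(\hat\theta_n-\theta)/u_n$ converges in law under $P_\theta$ to $\mathcal N(0,1/I^*(\theta))$.*

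The next result says that the optimal design is essentially unique.

**Theorem 1.3.** *Consider the Brownian case under (1.2), and let $\sigma$ be uniform on $[0,1]$. A sequence of fixed designs satisfies $u_n^2I_n(\theta)\to I^*(\theta)$ if and only if*
$$\frac{L_n}{n}\sum_{i=1}^n\delta_{L_n(t_i-\sigma)}\ \longrightarrow\ \sqrt2\sum_{k\in\mathbb Z}\delta_{\sqrt2(k-\sigma)} \tag{1.5}$$
*in law, for the vague topology of measures on $\mathbb R$.*

So, seen from a typical time, an optimal design consists of groups of $\sqrt{2n\rho_n/\theta}$ nearly simultaneous measurements, at distance $\sqrt{2\rho_n/(n\theta)}$ from one another.

Finally, some restriction on the number of stages is needed in Theorem 1.2.

**Theorem 1.4.** *Consider the Brownian case under (1.2), and let $I_n^{\rm seq}(\theta)$ be the supremum of $I_n(\theta)$ over all sequential designs. Then*
$$\kappa<\frac17<\liminf_n\frac{\theta^2I_n^{\rm seq}(\theta)}{L_n}\le\limsup_n\frac{\theta^2I_n^{\rm seq}(\theta)}{L_n}\le\frac14 .$$

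**Remarks.** 1) If the times are the quantiles of a smooth positive density $\lambda$, a time change in [6] gives the limiting information $\frac18\int\dot c^2c^{-3/2}\sqrt\lambda\,ds\le\frac18(\int\dot c^4c^{-3}ds)^{1/2}$. Thus $I^*$ exceeds the supremum over such designs by the factor $8\kappa\approx1.089$, whatever the model.

2) When $n\rho_n\le\theta/2$, Theorem 1.1 with $N=n$ shows that the regular grid maximizes $\theta^2I_n(\theta)$ among fixed designs, up to an additive $3/2$. When $n\rho_n\to p^2\theta/2$ for an integer $p$, groups of size $p$ are asymptotically optimal. We do not determine the optimum for the other finite limits above $\theta/2$.

3) Under (1.2), the regular grid can be improved for every diffusion considered in [7] whose coefficient $c(\theta,t,x)$ is bounded. One fixed grouped design gives a strictly smaller conditional asymptotic variance, for every interior $\theta$ and almost every path. We prove no optimality result in that generality.

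4) The lower bound in Theorem 1.4 comes from a simple rule: measure again at once whenever a result is surprising. The rule is tuned to $\theta$, and the theorem concerns the Fisher information only. The exact sequential constant remains open.

The paper is organized as follows. Section 2 constructs the designs and estimators, and Section 3 reduces the problem to a standard form. Section 4 contains the main inequality. Section 5 deals with the case of equality and Section 6 with sequential designs. The theorems and Remark 3 are proved in Section 7.

## 2. CONSTRUCTION OF DESIGNS AND ESTIMATORS

Assume (1.2), with $n$ large. The idea is to arrange that the variance of $X$ between two consecutive sites is twice the error variance of the mean of the measurements at a site. Divide $(0,1]$ into $k_n=[1/u_n]$ blocks of equal length.

The first block carries a pilot experiment. Put $h_n=1/(2k_n^2)$ and $p_1=[n/k_n^2]$. At each time $ih_n$, $1\le i\le2k_n$, take $p_1$ measurements, with mean $\bar Y_i$. Set
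$$\tilde c_n=\frac1{k_nh_n}\sum_{i=1}^{k_n}\left((\bar Y_{2i}-\bar Y_{2i-1})^2-\frac{2\rho_n}{p_1}\right), \tag{2.1}$$
and let $\tilde\theta_n$ minimize $|c(\cdot,0)-\tilde c_n|$ over $\Theta$. At least $n'=n(1-2/k_n)$ measurements remain.

The other blocks are tuned to a value $\zeta\in\Theta$. Let $V_r$ be the integral of $c(\zeta,\cdot)$ over block $r$, and let $\delta_r$ be the infimum of $|\dot c/c|(\zeta,\cdot)$ there. We retain the blocks $r\ge2$ for which $\delta_r^4\ge u_n\vee(n\rho_n)^{-1/2}$. With sums restricted to these blocks, put
$$A_n=\sum_r\delta_r^4V_r,\qquad n_r=\frac{n'\delta_r^4V_r}{A_n},\qquad N_r=\left[\sqrt{\frac{V_rn_r}{2\rho_n}}\right],\qquad p_r=\left[\frac{n_r}{N_r}\right]. \tag{2.2}$$
Cut each retained block into $N_r$ pieces over which $c(\zeta,\cdot)$ has the same integral, and take $p_r$ measurements at the right end of each piece. Unused measurements are taken at time 1 and ignored. This defines a fixed design $d_n(\zeta)$.

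Let $Z$ be the vector of all differences between successive site means within the retained blocks. Let $\Sigma(\vartheta)$ be its covariance matrix under $P_\vartheta$, the design $d_n(\zeta)$ being held fixed. Set
$$G=\Sigma(\zeta)^{-1}\dot\Sigma(\zeta)\Sigma(\zeta)^{-1},\qquad \Psi_n(\vartheta)=\operatorname{tr}(G\Sigma(\vartheta)). \tag{2.3}$$
Our two-stage design is $d_n(\tilde\theta_n)$. With $\zeta=\tilde\theta_n$, the estimator $\hat\theta_n$ is a solution of $\Psi_n(\vartheta)=Z^*GZ$ in $\Theta$ closest to $\zeta$, or $\zeta$ itself if there is no solution.

## 3. REDUCTION TO A STANDARD FORM

A *weighted design* of length $T$ is a measure $\mu=\sum_{i=1}^Nm_i\delta_{s_i}$, with $m_i>0$ and $0<s_1<\dots<s_N\le T$. It represents the observations $\sqrt\vartheta\,W_{s_i}+U_i/\sqrt{m_i}$, so $m_i$ is a precision. Let $J(\mu)$ be their Fisher information at $\vartheta=1$, and let $J'(\mu)\le J(\mu)$ be that of their $N-1$ successive differences.

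Put $K_{ik}=\sqrt{m_im_k}\,(s_i\wedge s_k)$ and $D(y)=\det(\mathrm{Id}+y^2K)$. For a function $g$, write $\Lambda g=g'(1)-g''(1)$. Diagonalizing $K$ gives
$$J(\mu)=\tfrac12\operatorname{tr}\big(K^2(\mathrm{Id}+K)^{-2}\big)=\tfrac18\,\Lambda(\log D). \tag{3.1}$$
If $M$ is the total mass of $\mu$, we call $L=\sqrt{TM}$ its *size*. Multiplying the times and dividing the masses by the same constant does not change $K$. So we may suppose that $T=M=L$, and we then say that $\mu$ is *standard*. Since site means are sufficient, a fixed design in the Brownian case satisfies
$$\theta^2I_n(\theta)=J(\mu_n),\qquad\text{where }\ \mu_n=\frac{L_n}n\sum_{i=1}^n\delta_{L_nt_i}\ \text{ is standard of size }L_n. \tag{3.2}$$

Now take a general $c$, a value $\theta$, and a fixed design in an interval $(\tau,\tau']$. Cut the interval at the design times. Let $v_k(\vartheta)$ be the integral of $c(\vartheta,\cdot)$ over the $k$th piece, and let $\xi_k$ be the increment of $X$ over it, divided by $\sqrt{v_k(\theta)}$.

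Consider a vector $Z=B\xi+Z'$, where $Z'$ is linear in the errors, and suppose that its covariance $\Sigma(\vartheta)$ is invertible. Put $H=B^*\Sigma(\theta)^{-1}B$ and $\Delta_k(\vartheta)=\dot v_k(\vartheta)/v_k(\theta)$. Then $\dot\Sigma(\vartheta)=B\operatorname{diag}(\Delta(\vartheta))B^*$, hence
$$\operatorname{tr}\big(\Sigma(\theta)^{-1}\dot\Sigma(\theta)\Sigma(\theta)^{-1}\dot\Sigma(\vartheta)\big)=\sum_{k,l}H_{kl}^2\,\Delta_k(\theta)\Delta_l(\vartheta). \tag{3.3}$$
For $\vartheta=\theta$ this is twice the information in $Z$. Replacing all $\Delta_k$ by 1, we see that $\frac12\operatorname{tr}H^2$ is the information in the corresponding vector for the weighted design
$$\mu=\rho_n^{-1}\sum_i\delta_{s(t_i)},\qquad s(t)=\int_\tau^tc(\theta,s)\,ds, \tag{3.4}$$
whose length is $s(\tau')$.

**Lemma 3.1.** *Let $\delta^-$ and $\delta^+$ be the infimum and supremum of $|\dot c/c|(\theta,\cdot)$ on $(\tau,\tau']$.*

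*a) The differences between successive site means carry an information at least $(\delta^-)^2J'(\mu)$.*

*b) The variables $Y_i-X_\tau$ and $X_{\tau'}-X_\tau$ together carry an information at most $(\delta^+)^2(J(\mu)+1/2)$.*

*Proof.* Each $\Delta_k(\theta)$ is an average of $\dot c/c$, which has a constant sign if $\delta^->0$. So (3.3) gives a).

Next, $H$ is the covariance matrix of $E_\theta(\xi|Z)$, so $0\le H\le\mathrm{Id}$. Adjoining the variable $X_{\tau'}-X_\tau$ to $Z=(Y_i-X_\tau)_i$ adds to $H$ a nonnegative matrix of rank at most one. By interlacing of eigenvalues, $\operatorname{tr}H^2$ increases by at most 1. Then (3.3) gives b). □

For a sequential design, the density of the observations at a point $y$ is $E_\theta\prod_i\varphi_n(y_i-X_{t_i(y)})$, where $\varphi_n$ is the $\mathcal N(0,\rho_n)$ density. This is the Gaussian density attached to the fixed design $t(y)$, evaluated at $y$. It factors into the usual Gaussian predictive densities. So the score is a sum of martingale differences, and $I_n(\theta)$ is the sum of the expected conditional informations.

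**Lemma 3.2.** *For a design with $q$ stages, let $\mu_r$ and $\delta_r^+$ be associated as above with $(\tau_{r-1},\tau_r]$. Then*
$$I_n(\theta)\le\sum_{r=1}^q(\delta_r^+)^2\,E_\theta\big(J(\mu_r)+1/2\big).$$

*Proof.* Adjoin $X_{\tau_1},\dots,X_{\tau_q}$ to the observations. The original score is the conditional expectation of the new one, so the information does not decrease. Given the enlarged data up to $\tau_{r-1}$, the design of stage $r$ is fixed. Lemma 3.1 b) then bounds the conditional information of that stage. □

## 4. PRELIMINARY ESTIMATES

### 4.1. Lattices

**Lemma 4.1.** *If $\mu$ has $N$ atoms of mass $m$ with spacing $l$, and $x=lm$, then $J'(\mu)\ge N\sqrt x\,j(x)-1/2$.*

*Proof.* This is the computation of [7, Section 4.1]. The covariance matrix of the differences has eigenvalues $\vartheta l+2(1-\cos(k\pi/N))/m$, for $1\le k<N$. Hence
$$2J'(\mu)=\sum_{k=1}^{N-1}\psi(k\pi/N),\qquad \psi(t)=\frac{x^2}{(x+2-2\cos t)^2}.$$
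The function $\psi$ decreases from 1 on $[0,\pi]$, and $\int_0^\pi\psi=2\pi\sqrt x\,j(x)$. □

### 4.2. A polynomial attached to a design

Let $\mu$ be standard of size $L$, with $N$ atoms. We view it as a string loaded with point masses, as in [9]. Put $l_0=s_1$, $l_i=s_{i+1}-s_i$ and $l_N=L-s_N$, and define
$$\Pi(y)=\begin{pmatrix}1&yl_N\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ym_N&1\end{pmatrix}\cdots\begin{pmatrix}1&0\\ym_1&1\end{pmatrix}\begin{pmatrix}1&yl_0\\0&1\end{pmatrix},$$
$$F=\tfrac12(\Pi_{11}+\Pi_{12}+\Pi_{21}+\Pi_{22}),\qquad f=F'/F.$$
We have $\Pi_{22}=D$. Indeed, in both polynomials the coefficient of $y^{2k}$ is $\sum_{i_1<\dots<i_k}\prod_{r}m_{i_r}(s_{i_r}-s_{i_{r-1}})$, with $s_{i_0}=0$.

The polynomial $F$ has nonnegative coefficients and degree $d\le2N+1$, and $F(0)=1$, $f(0)=L$. Moreover
$$0\le\log F(y)\le2Ly\quad(y\ge0),\qquad f(1)\le6L. \tag{4.1}$$
The first bound follows by multiplying the row-sum norms of the factors. The second follows from the convexity of $t\mapsto\log F(e^t)$, which gives $f(1)\log2\le\log F(2)$.

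**Lemma 4.2.** *a) We have $|F(iz)|\ge1$ for all real $z$.*

*b) On $\{\operatorname{Re}y\ge0\}$, the polynomial $F$ has no zero and $\operatorname{Re}f>0$.*

*c) We have $|8J(\mu)-\Lambda(\log F)|\le6$.*

*Proof.* 1) At $y=iz$, the diagonal entries of $\Pi$ are real and the others are imaginary. Since $\det\Pi=1$,
$$4|F|^2=4+|\Pi_{11}-\Pi_{22}|^2+|\Pi_{12}-\Pi_{21}|^2 .$$
This proves a).

2) Let $\operatorname{Re}y>0$. Acting on a column vector $(p,q)$, a factor of $\Pi$ increases $\operatorname{Re}(p\bar q)$ by $l|q|^2\operatorname{Re}y$ or by $m|p|^2\operatorname{Re}y$. So it preserves the set $\{q\ne0,\ \operatorname{Re}(p/q)\ge0\}$. We apply this to $\Pi$ acting on $(0,1)$, and to the transpose of $\Pi$ acting on $(1,1)$. We obtain $D\neq0$ and
$$\frac{2F}{D}=\left(1+\frac{\Pi_{12}}{\Pi_{22}}\right)\left(1+\frac{\Pi_{11}+\Pi_{21}}{\Pi_{12}+\Pi_{22}}\right), \tag{4.2}$$
where both factors have a positive real part. Together with a), this shows that all zeros $y_k$ of $F$ satisfy $\operatorname{Re}y_k<0$. As $f(y)=\sum_k(y-y_k)^{-1}$, we get b).

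3) By (4.2), $h=\log(F/D)$ is holomorphic in the right half-plane, with $|\operatorname{Im}h|\le\pi$. Expand $h=\sum h_kw^k$ in the variable $w=(y-1)/(y+1)$. Fourier's formula for $\operatorname{Im}h$ gives $|h_k|\le4$ for $k\ge1$. Since $\Lambda h=h_1-h_2/2$, c) follows from (3.1). □

### 4.3. The main inequality

We now combine the two positivity properties of Lemma 4.2 in a contour integral. Identities of this kind are classical in network theory [4] and in spectral theory [11]. What is specific here is the weight, which must produce the functional $\Lambda$ and have the right sign in both terms.

**Lemma 4.3.** *Let $\omega>0$. Let $Q$ be an even real rational function whose poles are real and nonzero, and such that $y^2Q(y)$ has a finite limit $q_\infty$ at infinity. Set*
$$R(y)=\frac{(y^2+\omega^2)^{3/2}Q(y)}y,\qquad r(z)=\frac{|\omega^2-z^2|^{3/2}Q(iz)}z,$$
*with the principal branch in $\operatorname{Re}y>0$. Then*
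$$\begin{aligned}&\omega^3Q(0)L-q_\infty d+2\sum_{\eta>0}\operatorname{Res}_\eta(fR)\\&\qquad=\frac2\pi\left(-\int_0^\omega r'(z)\log|F(iz)|\,dz+\int_\omega^\infty r(z)\operatorname{Re}f(iz)\,dz\right).\end{aligned} \tag{4.3}$$

*Proof.* Integrate $fR$ along the boundary of $\{\operatorname{Re}y>0,\ \varepsilon<|y|<1/\varepsilon\}$, and let $\varepsilon\to0$. The small arc contributes $-i\pi\omega^3Q(0)L$. Since $f(y)\sim d/y$, the large arc contributes $i\pi q_\infty d$. By conjugation symmetry, the imaginary axis contributes $-2i\int_0^\infty\operatorname{Re}(fR)(iz)\,dz$.

For $z>\omega$ we have $R(iz)=-r(z)$. For $0<z<\omega$ we have $R(iz)=-ir(z)$, so that
$$-\operatorname{Re}(fR)(iz)=r(z)\,\frac{d}{dz}\log|F(iz)|.$$
It remains to integrate by parts on $(0,\omega)$. The boundary terms vanish because $r(\omega)=0$ and $\log|F(iz)|=O(z^2)$ at 0. □

**Proposition 4.4.** *A weighted design of size $L$ with at most $N$ atoms satisfies*
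$$J(\mu)\le L\,j(2\vee L^2/N^2)+1\le\kappa L+1.$$

*Proof.* We may suppose that $\mu$ is standard. For $0<\omega\le\sqrt2$, take
$$Q(y)=\frac{1-\beta y^2}{(1-y^2)^2},\qquad\beta=\frac{2-\omega^2}{4+\omega^2}\in[0,1).$$
Then $r\ge0$. On $(0,\omega)$, $r$ is the product of the positive decreasing functions $(\omega^2-z^2)^{3/2}$, $1/z$, $(1+\beta z^2)/(1+z^2)$ and $1/(1+z^2)$, so $r'\le0$. By Lemma 4.2, both terms on the right of (4.3) are nonnegative.

The function $\chi(y)=(y-1)^2R(y)$ satisfies
$$\chi(1)=\frac{(1+\omega^2)^{5/2}}{2(4+\omega^2)},\qquad\frac{\chi'(1)}{\chi(1)}=\frac3{1+\omega^2}-\frac{2\beta}{1-\beta}-2=-1 .$$
Hence $\operatorname{Res}_1(fR)=-\chi(1)\Lambda(\log F)$. As $q_\infty=-\beta$, we deduce
$$\Lambda(\log F)\le\frac{(4+\omega^2)\,\omega^3L+(2-\omega^2)\,d}{(1+\omega^2)^{5/2}}. \tag{4.4}$$
For $\omega=\sqrt2$ the right side equals $8\kappa L$. If $L^2/N^2>2$, we take instead $\omega=2N/L$. Then $d\le\omega L+1$, and the right side is at most
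$$\frac{\omega(2+\omega^2)L}{(1+\omega^2)^{3/2}}+2=8L\,j(L^2/N^2)+2 .$$
Lemma 4.2 c) concludes in both cases. □

## 5. ASYMPTOTIC BEHAVIOUR OF OPTIMAL DESIGNS

In this section $\mu_n$ is standard of size $L_n\to\infty$, with associated functions $F_n$ and $f_n$. By Lemma 4.2 b) and (4.1), the functions $f_n/L_n$ are locally uniformly bounded in the open right half-plane, so they form a normal family. Set
$$g(y)=\sqrt2\,\operatorname{arsinh}(y/\sqrt2).$$
Then $\Lambda g=8\kappa$, and
$$g(y)=\sqrt2\log y+\frac{\log2}{\sqrt2}+o(1)\quad\text{as }y\to\infty. \tag{5.1}$$

**Lemma 5.1.** *If $J(\mu_n)/L_n\to\kappa$, then $L_n^{-1}\log F_n(y)\to g(y)$ for all $y>0$.*

*Proof.* 1) Take $\omega=\sqrt2$ and $Q(y)=(1-y^2)^{-2}$, with associated weight $r$. By the proof of Proposition 4.4 and Lemma 4.2 c), the left side of (4.3) is $o(L_n)$. So each of the two nonnegative terms on the right is $o(L_n)$.

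Now fix $\eta>0$, $\eta\ne1$, and take $Q(y)=(1-y^2)^{-1}(\eta^2-y^2)^{-1}$. The new weight is $r_\eta(z)=r(z)(1+z^2)/(\eta^2+z^2)\le C_\eta r(z)$. On $(0,\sqrt2)$ we have $-r'/r\ge1/z$, hence $|r_\eta'|\le C_\eta|r'|$ there. The right side of (4.3) is therefore again $o(L_n)$. Computing the residues at 1 and $\eta$, we get
$$(\eta^2+2)^{3/2}f_n(\eta)=3^{3/2}f_n(1)\,\eta^2+2^{3/2}L_n(1-\eta^2)+o(L_n).$$

2) By analytic continuation, every limit point of $f_n/L_n$ thus has the form $(\alpha y^2+2^{3/2})(y^2+2)^{-3/2}$. It has a nonnegative real part, so by the Herglotz representation it is $O(1/x)$ at $y=x+i\sqrt2$ as $x\downarrow0$. This forces $\alpha=\sqrt2$. Hence $f_n/L_n\to g'$ locally uniformly. We integrate over $[\varepsilon,y]$ and use (4.1) to let $\varepsilon\to0$. □

Let $\sigma_n$ be uniform on $[0,L_n]$, and put $\nu_n=\mu_n(\sigma_n+\cdot)$. The mean of $\nu_n$ is dominated by Lebesgue measure, so the sequence $(\nu_n)$ is tight. Each of its limits in law is a stationary random measure with intensity at most 1.

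For $y>0$ and a Radon measure $\nu$ on $\mathbb R$, consider the nonnegative right-continuous solutions of
$$dv=d\nu-y^2v^2\,dt. \tag{5.2}$$
Two solutions stay ordered, and their difference $e\ge0$ satisfies $e'\le-y^2e^2$. After a time $b$ they therefore differ by at most $1/(y^2b)$. Hence the solution $v^b$ started from 0 at time $-b$ increases, as $b\to\infty$, to a solution $v_y$ on $\mathbb R$. This solution commutes with shifts of $\nu$, and by comparison it is nonincreasing in $y$.

**Lemma 5.2.** *If $\nu_n\to\nu$ in law, then $L_n^{-1}\log F_n(y)\to y^2E(v_y(0))$, where $v_y$ is associated with $\nu$.*

*Proof.* Apply the factors of $\Pi(y)$ successively to $(1,1)$. This amounts to solving $dp=yq\,dt$, $dq=yp\,d\mu_n$ on $[0,L_n]$. The ratio $w_n=q/(yp)$ solves (5.2) for $\mu_n$, with $w_n(0)=1/y$. Thus
$$w_n(L_n)+y^2\int_0^{L_n}w_n^2\,dt=\frac1y+L_n .$$
In particular $w_n(\sigma_n)$ is bounded in $L^2$. Since $2F_n(y)=p(L_n)(1+yw_n(L_n))$, we also get
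$$L_n^{-1}\log F_n(y)=y^2E(w_n(\sigma_n))+o(1).$$

Next, $v^b(0)=\phi(0)^{-1}\int_{(-b,0]}\phi\,d\nu$, where $\phi(t)=1+y^2\int_{(-b,t]}(t-s)\phi(s)\,\nu(ds)$. The series obtained by iterating this equation shows that $v^b(0)$ is vaguely continuous at every $\nu$ with no atom at $-b$ or $0$. This holds almost surely for a stationary $\nu$.

For the measure $\nu_n$ we have $v^b(0)\le w_n(\sigma_n)$, and the difference is at most $1/(y^2b)$ when $\sigma_n\ge b$. We conclude by uniform integrability, letting $n\to\infty$ and then $b\to\infty$. □

**Proposition 5.3.** *We have $J(\mu_n)/L_n\to\kappa$ if and only if $\nu_n$ converges in law to the random lattice on the right of (1.5).*

*Proof.* 1) Suppose that $J(\mu_n)/L_n\to\kappa$, and let $\nu$ be a limit in law along a subsequence. By the two lemmas, $y^2E(v_y(0))=g(y)$ for all $y>0$.

The function $\phi(t)=\exp(y^2\int_0^tv_y)$ satisfies $E(\log\phi(1))=g(y)$ and
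$$\phi(t)\ge1+y^2\int_{(0,t]}(t-s)\phi(s)\,\nu(ds).$$
If the support of $\nu$ has at least $k$ points in $(0,1)$, iteration gives $\phi(1)\ge\gamma y^{2k}$, with $\gamma>0$ independent of $y$. By Fatou's lemma and (5.1), the support of $\nu$ is then a point process with intensity $\lambda\le1/\sqrt2$. Also $\lambda>0$, since $g\neq0$.

2) Let $E^0$ be the Palm expectation for this point process. Let $m$ be the mass of the atom at 0, and let $l$ and $l_-$ be the distances to the next and previous atoms. We have $\lambda E^0(m)\le1$. For a nonnegative jointly stationary process $\xi$, the inversion formula [10, Chapter 11] reads $E(\xi_01_{\{\nu\ne0\}})=\lambda E^0\int_0^l\xi_t\,dt$. Taking $\xi=1$ and $\xi=v_y$ gives
$$\lambda E^0(l)=P(\nu\ne0),\qquad g(y)-2\lambda\log y=\lambda E^0\log\big(y^{-2}+l\,v_y(0)\big).$$
Now $m\le v_y(0)\le m+1/(y^2l_-)$. So the last integrand decreases to $\log(lm)$ as $y\to\infty$, and it is integrable for $y=1$. By (5.1) and monotone convergence, we must have $\lambda=1/\sqrt2$ and $E^0\log(lm)=\log2$.

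We finish by comparing arithmetic and geometric means, as is done for Jacobi matrices in [14]. We know that $E^0(l)\le\sqrt2$ and $E^0(m)\le\sqrt2$. Strict concavity of the logarithm then forces $l=m=\sqrt2$ almost surely, and so $P(\nu\neq0)=1$. Being stationary, $\nu$ is the random lattice.

3) Conversely, lattices with $l=m=\sqrt2$ satisfy $J/L\to\kappa$, by Lemma 4.1 and Proposition 4.4. So $y^2E(v_y(0))=g(y)$ for the random lattice. If $\nu_n$ converges to it, Lemma 5.2 gives $L_n^{-1}\log F_n\to g$ on $(0,\infty)$. By normality the derivatives converge as well, and Lemma 4.2 c) gives $J(\mu_n)/L_n\to\Lambda g/8=\kappa$. □

## 6. ESTIMATES FOR SEQUENTIAL DESIGNS

We consider the Brownian case and fix $\theta$. Choose a unit of time $h$ and the unit of space $\sqrt{\theta h}$. The process becomes $\sqrt\vartheta\,W$ on $[0,T]$, with $T=1/h$, and each measurement has precision $\theta h/\rho_n$. The total precision $M$ satisfies $TM=L_n^2$, and the information at $\vartheta=1$ is $\theta^2I_n(\theta)$.

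Given the measurements made so far, the current position is Gaussian, with a variance $P$. Let $S$ and $\dot P$ be the derivatives of its mean and variance at $\vartheta=1$, the data being held fixed. Between measurements, $S$ is constant, while $P$ and $\dot P$ increase at unit speed. By the Kalman recursion, a measurement of precision $m$ acts as follows, with $z=mP$:
$$P\to\frac P{1+z},\qquad\dot P\to\frac{\dot P}{(1+z)^2},\qquad S\to\frac S{1+z}+\frac{\sqrt m\,\dot P}{(1+z)^{3/2}}\,\epsilon . \tag{6.1}$$
Here the standardized innovation $\epsilon$ is $\mathcal N(0,1)$ and independent of the past. The conditional information of this measurement is
$$\frac{mS^2}{1+z}+\frac{m^2\dot P^2}{2(1+z)^2}. \tag{6.2}$$
By (6.1), this equals the conditional expectation of the decrease, at that measurement, of
$$\Phi=\frac{S^2}P+\frac{\dot P^2}{2P^2}.$$
Before the first measurement, $\Phi=1/2$. Hence *the information equals $1/2$, plus the expected total increment of $\Phi$ between measurements, minus the expected final value of $\Phi$.*

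**Lemma 6.1.** *If $L_n\ge1$, every sequential design satisfies $\theta^2I_n(\theta)\le L_n/4+\sqrt{L_n}+1$.*

*Proof.* Take $T=M=L=L_n$, and let $\mu$ be the random measure of precisions. Put $w=1/P$, $\alpha=\dot P/P\ge0$ and $e=(1-\alpha)w$. Then
$$dw=d\mu-w^2dt,\qquad de=d\mu-2ew\,dt,$$
and before the first measurement $w=1/t$ and $e=0$. It follows that $0\le e\le w$ and $2\int_0^Le^2dt\le L$. Also $w(1)\le1+\mu((0,1])$, hence $\int_1^Lw^2dt\le1+L$.

Between measurements, $\Phi'=-S^2w^2+\alpha(1-\alpha)w\le e\wedge(w/4)$. We use the bound $e$ on $[0,1]$ and the bound $w/4$ on $[1,L]$. By the Cauchy–Schwarz inequality, the information is at most $\frac12+\sqrt{L/2}+\frac14\sqrt{L^2-1}$. □

**Lemma 6.2.** *Under (1.2), $\liminf_n\theta^2I_n^{\rm seq}(\theta)/L_n>0.143$.*

*Proof.* 1) We first ignore the constraints on time and precision. Wait until time 1, so that $P=\dot P=1$, and then repeat the following cycle.

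- Measure with the precision which brings $P$ to $1/3$.
- If the innovation satisfies $|\epsilon|>1$, measure again at once with precision 3, which brings $P$ to $1/6$. Call such a cycle *double*, and the others *single*.
- Wait for a time $1-2P$, which turns $P$ into $1-P$.

Each of these operations preserves the relation $\dot P=P^2$. Put $\xi=S/P$. By (6.1), a measurement which lowers $P$ by $\delta$ adds $\sqrt\delta\,\epsilon$ to $\xi$. The wait divides $\xi$ by 2 in a single cycle and by 5 in a double one. It changes $\Phi$ by $\frac16-\frac16\xi^2$ and $\frac13-\frac2{15}\xi^2$ respectively, where $\xi$ is the value before the wait.

2) The types of the cycles are i.i.d. Put $a=P(|\epsilon|\le1)$ and $a'=E(\epsilon^21_{\{|\epsilon|\le1\}})$. After the first cycle, the mean duration of a cycle, its mean precision, and the mean of its first decrement $\delta$ are
$$\bar l=\frac a3+\frac{2(1-a)}3,\qquad\bar m=\frac{3a}2+\frac{24(1-a)}5,\qquad\bar\delta=\frac a3+\frac{1-a}2 .$$
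Let $V$ be the mean of $\xi^2$ at the start of such a cycle. By the symmetry of $\epsilon$, the expectations of $\xi^21_{\rm single}$ and $\xi^21_{\rm double}$ before the wait are
$$e_1=aV+\bar\delta a',\qquad e_2=(1-a)(V+1/6)+\bar\delta(1-a').$$
The next value of $V$ is $e_1/4+e_2/25$, so $V$ converges to the fixed point of this affine contraction. The mean information per cycle then converges to
$$\bar\imath=\bar l/2-e_1/6-2e_2/15,$$
evaluated at the fixed point. From $a\approx0.68269$ and $a'\approx0.19875$ we get $V\approx0.0412$, $e_1\approx0.1049$ and $e_2\approx0.3754$. Hence
$$\bar l\approx0.4391,\qquad\bar m\approx2.5471,\qquad\bar\imath\approx0.1520,\qquad\bar\imath/\sqrt{\bar l\bar m}\approx0.1437 .$$

3) All the precisions used are multiples of $1/10$. Take $h=\rho_n/(10\theta p)$ with $p$ an integer, so that $p$ simultaneous measurements have precision $1/10$. Then $T/M=100\,\theta p^2/(n\rho_n)$. As $n\rho_n\to\infty$, we can choose $p$ so that $T/M\to\bar l/\bar m$.

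Start a new cycle only if a time 1 and a precision 5 are still available, and take the remaining measurements at the terminal time. For any $\varepsilon>0$, the law of large numbers shows that the first $[(1-\varepsilon)L_n/\sqrt{\bar l\bar m}]$ cycles are carried out with probability tending to 1. The fourth moments of $\xi$ are bounded, so the variables (6.2) are bounded in $L^2$. The truncation therefore costs $o(L_n)$ in information, and we let $\varepsilon\to0$. □

## 7. PROOF OF THE THEOREMS AND OF REMARK 3

**1)** In view of (3.2), Theorem 1.1 follows from Proposition 4.4 and Lemma 4.1, and Theorem 1.3 from Proposition 5.3. Theorem 1.4 follows from Lemmas 6.1 and 6.2.

**2)** We prove Theorem 1.2 a). Add the points $r/k_n$ to the subdivision $(\tau_r)$. The number $q_n$ of stages is still $o(u_n^{-2})$, and the mesh tends to 0. Let $T_r$ and $M_r$ be the length and mass of $\mu_r$, so that $\sum_rM_r=u_n^{-4}$. Lemma 3.2, Proposition 4.4 and the Cauchy–Schwarz inequality give
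$$u_n^2I_n(\theta)\le\kappa\Big(\sum_r(\delta_r^+)^4T_r\Big)^{1/2}+Cq_nu_n^2 .$$
By (HR), the right side converges to $I^*(\theta)$ uniformly on $\Theta$.

Let $\pi$ be a smooth density supported in $[\theta_0-\varepsilon,\theta_0+\varepsilon]$, with $\int\pi'^2/\pi<\infty$. The van Trees inequality [5] states that
$$\int E_\theta\big((T_n-\theta)^2\big)\pi(\theta)\,d\theta\ge\Big(\int I_n\pi+\int\pi'^2/\pi\Big)^{-1}.$$
Since $I^*$ is continuous, the risk bound follows.

**3)** Next we prove b). In (2.2) we have $A_n\le C$ and $V_r\ge u_n/C$. On the retained blocks this yields
$$N_r+1\ge u_n^{-1/2}/C,\qquad p_r+1\ge(n\rho_n)^{1/4}/C .$$
Both tend to infinity, so $V_rp_r/(N_r\rho_n)\to2$, uniformly in $r$ and $\zeta$.

The parts of $Z$ coming from different blocks are independent. By Lemmas 3.1 a) and 4.1, the information $I_n^Z(\zeta)$ carried by $Z$ at $\zeta$ is at least
$$(1+o(1))\,\kappa\sum_r\delta_r^2\sqrt{V_rn_r/\rho_n}=(1+o(1))\,\kappa\sqrt{A_n}\,u_n^{-2}.$$
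Further, $A_n\to\int_0^1\dot c^4c^{-3}(\zeta,s)\,ds$ uniformly in $\zeta$. Together with a), this proves b), and also
$$\sup_\zeta\big|u_n^2I_n^Z(\zeta)-I^*(\zeta)\big|\to0. \tag{7.1}$$

**4)** We turn to c). The summands in (2.1) are independent, and $\rho_n/p_1=O(h_n)$. So $\tilde c_n$ has mean $c(\theta,0)+o(1)$ and variance $O(1/k_n)$. By (HP), $\tilde\theta_n$ is consistent and $I^*(\theta)>0$. Given $\tilde\theta_n=\zeta$, the vector $Z$ has the same law as under the fixed design $d_n(\zeta)$. It therefore suffices to treat a deterministic sequence $\zeta=\zeta_n\to\theta$.

Apply (3.3) at the point $\zeta$, on the interval $(0,1]$. Proposition 4.4 gives $\operatorname{tr}H^2\le Cu_n^{-2}$. With (7.1) and the uniform continuity of $\dot c$, we obtain
$$\lim_{\varepsilon\downarrow0}\ \limsup_n\ \sup_{|\vartheta-\theta|\le\varepsilon}\big|u_n^2\dot\Psi_n(\vartheta)-2I^*(\theta)\big|=0. \tag{7.2}$$

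As quadratic forms, $\Sigma(\theta)=(1+o(1))\Sigma(\zeta)$ and $-C\Sigma(\zeta)\le\dot\Sigma(\zeta)\le C\Sigma(\zeta)$. Hence the eigenvalues $\gamma_k$ of $\Sigma(\theta)^{1/2}G\Sigma(\theta)^{1/2}$ are uniformly bounded, and $\sum_k\gamma_k^2\sim2I_n^Z(\zeta)$. Under $P_\theta$, the variable $Z^*GZ-\Psi_n(\theta)$ has the law of $\sum_k\gamma_k(U_k^2-1)$. Lyapunov's theorem gives
$$u_n\big(Z^*GZ-\Psi_n(\theta)\big)\to\mathcal N(0,4I^*(\theta))\quad\text{in law}. \tag{7.3}$$

By (7.2) and (7.3), with probability tending to 1 the estimating equation has exactly one root in a small fixed neighbourhood of $\theta$, and this root is $\theta+O_P(u_n)$. It is then the root closest to $\zeta_n$, that is, $\hat\theta_n$. The mean value theorem and (7.2), (7.3) give c).

**5)** It remains to justify Remark 3. Let $dX_t=b_t\,dt+\sqrt{c(\theta,t,X_t)}\,dW_t$ satisfy Hypotheses (HS) and (HI) of [7], with $c\le\bar c$. Suppose that $X$ is measured at the times $i/N$, $0\le i\le N$, with an error variance $\rho'$ such that $N\rho'\to u\in(0,\infty)$. Theorem 1.1 of [7] provides estimators for which, at interior points, $\sqrt N(\hat\theta-\theta)$ converges stably to a centered mixed normal law. Its inverse conditional variance is
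$$u^{-1/2}\int_0^1\frac{\dot c^2}{c^{3/2}}\,j(c/u)\,ds,$$
where $c$ and $\dot c$ are evaluated at $(\theta,s,X_s)$.

Under (1.2), take $u=\bar c/2$ and $N=[\sqrt u\,u_n^{-2}]$, and average $[n/(N+1)]$ measurements at each time $i/N$. Then $N\rho'\to u$, and the quoted result applies along every subsequence on which $N$ is strictly increasing, hence along the whole sequence. So $(\hat\theta-\theta)/u_n$ has the limiting inverse conditional variance
$$\int_0^1\frac{\dot c^2}{c^{3/2}}\,j(2c/\bar c)\,ds .$$
The regular grid gives the same expression with $1/8$ in place of $j(2c/\bar c)$. Since $j>1/8$ on $(0,2]$, and since by (HI) $\dot c$ almost surely does not vanish identically along the path, the improvement is strict. □

## REFERENCES

[1] A. Aksenov, P.-O. Amblard, O. Michel and C. Jutten, Optimal measurement times for a small number of measures of a Brownian motion over a finite period. arXiv:1902.06126 (2019).

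[2] F. Bachoc, Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. *J. Multivariate Anal.* **125** (2014) 1-35.

[3] M. Bibinger, N. Hautsch, P. Malec and M. Reiß, Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. *Ann. Statist.* **42** (2014) 1312-1346.

[4] R.M. Fano, Theoretical limitations on the broadband matching of arbitrary impedances. *J. Franklin Inst.* **249** (1950) 57-83, 139-154.

[5] R.D. Gill and B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** (1995) 59-79.

[6] A. Gloter and J. Jacod, Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Statist.* **5** (2001) 225-242.

[7] A. Gloter and J. Jacod, Diffusions with measurement errors. II. Optimal estimators. *ESAIM Probab. Statist.* **5** (2001) 243-260.

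[8] A. Javeed and G. Hooker, Timing observations of diffusions. arXiv:1709.00771 (2017).

[9] I.S. Kac and M.G. Krein, On the spectral functions of the string. *Amer. Math. Soc. Transl. (2)* **103** (1974) 19-102.

[10] O. Kallenberg, *Foundations of Modern Probability*, 2nd edition. Springer-Verlag, New York (2002).

[11] R. Killip and B. Simon, Sum rules for Jacobi matrices and their applications to spectral theory. *Ann. of Math.* **158** (2003) 253-321.

[12] X. Michalet and A.J. Berglund, Optimal diffusion coefficient estimation in single-particle tracking. *Phys. Rev. E* **85** (2012) 061916.

[13] M. Reiß, Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* **39** (2011) 772-802.

[14] B. Simon, Regularity and the Cesàro–Nevai class. *J. Approx. Theory* **156** (2009) 142-153.

[15] C.L. Vestergaard, Optimizing experimental parameters for tracking of diffusing particles. *Phys. Rev. E* **94** (2016) 022401.

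[16] Z. Zhu and M.L. Stein, Spatial sampling design for parameter estimation of the covariance function. *J. Statist. Plann. Inference* **134** (2005) 583-603.
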